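# The Sample Cost of Extra Edges in Linear Polytree Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning the directed acyclic graph (DAG) of a Gaussian linear structural equation model (SEM) whose graph is a polytree plus $k$ extra edges. For polytrees on $p$ nodes, Lou, Hu and Li showed that $O(\log p)$ observations suffice, whatever the degrees, once the edge correlations are bounded away from zero and one. We show that this guarantee fails badly for graphs that are only locally polytrees. For every $\alpha<1$, we construct two models that differ in one edge and cannot be told apart with fewer than $ck^{\alpha}$ observations. They have no cycle shorter than $c\log k$, and their edge correlations, coefficients and noise variances obey fixed bounds. For $k=p$, the lower bound is nearly linear in the dimension. We also show that the example is extremal in two respects. The exponent cannot exceed one, because $O(k\log p)$ observations suffice whenever all cycles have length at least five. The cycle length is optimal up to a constant factor, because the polytree rates return when all cycles are longer than $C\log k$.

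## 1 Introduction

Directed graphical models are a standard way to describe dependence among many variables, and a basic statistical question is how many observations are needed to recover the graph. The answer is best understood for polytrees, the DAGs whose skeleton is a tree. Rebane and Pearl (1987) proposed to learn them with the algorithm of Chow and Liu (1968). For Gaussian linear SEMs, Lou, Hu and Li (2021) proved that this method recovers the skeleton from order $(\log p)/\rho^2$ observations and the equivalence class from order $(\log p)/\rho^4$ observations. Here $\rho$ is the smallest absolute edge correlation, and the largest is bounded away from one. They also showed that both rates are optimal. Optimal rates under a strong tree-faithfulness condition were later obtained by Wang et al. (2024) and Gao et al. (2025).

The guarantees of Lou et al. (2021) involve neither the degrees of the graph nor the eigenvalues of the covariance matrix. Having observed good performance on benchmark networks that are close to polytrees, these authors asked whether their results can be extended to such graphs and to other sparse DAGs. This paper determines how far an extension of their exact recovery results can go. We measure the departure from a polytree by the number $k$ of extra edges and by the girth, the length of the shortest cycle in the skeleton.

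One related line of work concerns locally tree-like graphs, both undirected (Anandkumar et al., 2012) and directed (Sondhi and Shojaie, 2019). It obtains sample sizes polylogarithmic in $p$ under walk-summability or a similar assumption that long paths are negligible. Another line concerns lower bounds for Gaussian DAGs with equal noise variances. Gao et al. (2022) give a bound of order $d\log(p/d)$, where $d$ is the maximum in-degree. The closest result to ours is by Daskalakis et al. (2025). They show that order $\max(b^{-4},\tau b^{-2})\log p$ observations are necessary, where $b$ is the smallest absolute coefficient and $\tau-1$ is the largest sum of squared coefficients leaving a node. That bound restricts neither the girth nor the marginal variances. Moreover, a large $\tau$ is not by itself an obstacle in our setting: a star can have $\tau\asymp p$ and still be learned from $O(\log p)$ observations.

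Our main result, Theorem 3.4, shows that for every $\alpha<1$ a sample size of order $k^{\alpha}/\rho^{2}$ is necessary. This holds even when the girth is of order $\log k$, the causal order is known, and every numerical assumption of the polytree theory is satisfied. The maximum in-degree in the example is $O(\log k)$, so the bound is exponential in the in-degree.

To hide an edge $W\to Y$, the other parents of $Y$ must predict $W$ with error about $k^{-1/2}$. An average of $k$ noisy copies of $W$ would do so. However, $Y$ must put weight at least $\rho$ on each parent, and its unit variance then allows only $O(\rho^{-2})$ such copies. We instead encode $W$ in $O(\log k)$ nodes by repeatedly amplifying the current prediction error, as in the feedback code of Schalkwijk and Kailath (1966). The sum of these nodes is made to telescope, as in sigma-delta quantization (Daubechies and DeVore, 2003), so that $Y$ can depend on all of them. Finally, the recursion is carried out by noisy nodes in a graph of large girth, using redundancy in the manner of von Neumann (1956).

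Two sufficient conditions complement the example. If the girth exceeds a constant multiple of $\log((2k+2)/\rho)$, both polytree rates remain valid (Theorem 3.3). If the girth is merely at least five, order $(k+1)(\log p)/\rho^4$ observations suffice, again with no condition on degrees or eigenvalues (Theorem 4.5). Thus, for small fixed parameter bounds, the sample size drops from nearly linear in $k$ to independent of $k$ at a girth of order $\log k$.

Section 2 introduces the models. Section 3 treats graphs with long cycles and then proves the lower bound. Section 4 gives the upper bound that is linear in $k$, and Section 5 lists remaining questions.

## 2 Linear Near-Polytree Models

### 2.1 The Model Class

Let $G=(V,E)$ be a DAG on $p\ge2$ nodes, and let $Pa(j)$ be the parent set of node $j$. We observe $n$ i.i.d. copies of a vector satisfying

$$X_j=\sum_{i\in Pa(j)}\beta_{ij}X_i+\epsilon_j,\qquad j\in V,$$

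where the $\epsilon_j\sim\mathcal N(0,\omega_{jj})$ are independent. The model is *standardized* if every $X_j$ has unit variance. Its covariance matrix $\Sigma=[\rho_{ij}]$ is then the correlation matrix. Paths and cycles always refer to the skeleton, and paths have no repeated nodes.

**Definition 1.** For $\rho,\delta\in(0,1)$, let $\mathcal C(k,g,\rho,\delta)$ be the class of standardized models such that:

1. the skeleton becomes a forest after deleting at most $k$ edges;
2. every cycle has length at least $g$;
3. $\rho\le|\beta_{ij}|\le1-\delta$ on every edge, and $\omega_{jj}\ge\delta$ at every node.

On a polytree, $\beta_{ij}=\rho_{ij}$ on every edge. Condition 3 then consists of the assumptions of Lou et al. (2021) on $\rho_{\min}$ and $\rho_{\max}$, together with the noise condition they use for inverse correlation estimation. On other graphs, coefficients and correlations differ. The models in our lower bound satisfy the bounds for both.

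By condition 1, a subgraph with $q\ge 1$ nodes has at most $q-1+k$ edges. Equivalently, every nonempty subgraph satisfies

$$\sum_v(\deg v-2)\le 2k-2. \tag{2.1}$$

In particular, a subgraph of minimum degree at least two has maximum degree at most $2k$.

### 2.2 Markov Equivalence and CPDAG

Two DAGs are Markov equivalent exactly when they share their skeleton and v-structures (Verma and Pearl, 1991). The equivalence class is represented by a completed partially directed acyclic graph (CPDAG).

We always take $g\ge5$, because of a familiar cancellation on four-cycles. Let $X_1,X_2$ be independent, and let $X_3=(X_1+X_2)/2+\epsilon_3$ and $X_4=(X_1-X_2)/2+\epsilon_4$, with all four variables of unit variance. The distribution is unchanged when $(X_1,X_2)$ and $(X_3,X_4)$ are swapped, but the v-structures change. So for $g=4$ and $k=1$, no sample size suffices.

## 3 Main Results for Near-Polytree Learning

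We first identify a range of girths in which the polytree rates survive. We then show that they fail just below this range.

### 3.1 Preliminaries

We use two known facts.

**Lemma 3.1** (Wright, 1934; see also Sullivant et al., 2010). *In a standardized linear SEM, for $i\neq j$, the correlation $\rho_{ij}$ is the sum of $\prod_{e\in\pi}\beta_e$ over all paths $\pi$ between $i$ and $j$ that contain no collider.*

**Lemma 3.2** (Lou et al., 2021, Lemma 3.3). *There are absolute constants $C_0$ and $C$ such that, in a Gaussian linear SEM with $n\ge C_0\log p$, the sample correlations satisfy $\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|<C\sqrt{(\log p)/n}$ with probability at least $1-p^{-3}$.*

### 3.2 Skeleton and CPDAG Recovery When Cycles Are Long

We replace the Chow-Liu step by the local pruning rule of Margolin et al. (2006).

**Algorithm 1.**

1. Join $i$ and $j$ if $|\hat\rho_{ij}|\ge\rho/2$ and no third node $l$ has $\min(|\hat\rho_{il}|,|\hat\rho_{lj}|)>|\hat\rho_{ij}|$.
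2. Declare a path $i-l-j$ to be a v-structure if $|\hat\rho_{ij}|<\rho^2/2$.

**Theorem 3.3.** *Let $r=\lceil \frac{20}{\delta}\log\frac{2k+2}{\delta\rho}\rceil$, and consider a model in $\mathcal C(k,g,\rho,\delta)$ with $g>2r$. For an absolute constant $C$, with probability at least $1-p^{-3}$, Algorithm 1 recovers the skeleton if $n\ge C(\log p)/(\delta^2\rho^2)$, and the CPDAG if $n\ge C(\log p)/(\delta^2\rho^4)$.*

*Proof.* Fix $i\ne j$, and let $H$ be the union of all paths between them. Only $i$ and $j$ can have degree one in $H$, so (2.1) gives $\sum_{v\in H}(\deg_H v-2)_+\le2k$.

Since $g>2r$, two nodes are joined by at most one path of length at most $r$. Hence the paths in $H$ with a given starting node and a given length $r'\le r$ form a tree, and they end at distinct leaves. A tree has $2+\sum_v(\deg v-2)_+$ leaves, so there are at most $2k+2$ such paths. For $\ell\ge r$, the number of paths of length $\ell$ between $i$ and $j$ is therefore at most

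$$(2k+2)^{\lceil \ell/r\rceil}\le(2k+2)^{2\ell/r}\le e^{\delta\ell/2}.$$

Let $\bar\rho_{ij}$ be the product of the coefficients along the collider-free path of length less than $r$ between $i$ and $j$, or zero if there is no such path. By Lemma 3.1,

$$|\rho_{ij}-\bar\rho_{ij}|\le\sum_{\ell\ge r}e^{\delta\ell/2}(1-\delta)^\ell\le\frac4\delta e^{-\delta r/2}\le\frac{\delta\rho^2}{256}.$$

Under the first sample size condition, Lemma 3.2 thus gives $|\hat\rho_{ij}-\bar\rho_{ij}|\le\delta\rho/10$ for all pairs.

Suppose $i$ and $j$ are adjacent, so that $|\bar\rho_{ij}|\ge\rho$. If $\bar\rho_{il}$ and $\bar\rho_{lj}$ are both nonzero, one of the two corresponding paths uses the edge $i-j$, since otherwise there would be a cycle of length below $2r$. In all cases, $\min(|\bar\rho_{il}|,|\bar\rho_{lj}|)\le|\bar\rho_{ij}|-\delta\rho$. So the edge is kept.

Suppose $i$ and $j$ are not adjacent and $|\hat\rho_{ij}|\ge\rho/2$. Then $|\bar\rho_{ij}|\ge\rho/4$. Any interior node $l$ of the corresponding path has $\min(|\bar\rho_{il}|,|\bar\rho_{lj}|)\ge|\bar\rho_{ij}|+\delta\rho/4$. So the pair is discarded.

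Finally, for a path $i-l-j$, we have $\bar\rho_{ij}=0$ if $l$ is a collider and $|\bar\rho_{ij}|\ge\rho^2$ otherwise. The second sample size condition makes all errors at most $\delta\rho^2/10$, so the v-structures are recovered. ∎

### 3.3 Information-theoretic Lower Bounds on the Sample Size

**Theorem 3.4.** *For every $\alpha\in(0,1)$ there are positive constants $\delta,c,C,k_0$ with the following property. Let $k_0\le k\le p$, $0<\rho\le\delta$ and $g=\max(5,c\log k)$. Then $\mathcal C(k,g,\rho,\delta)$ contains two models $P_0$ and $P_1$ such that:*

1. *both DAGs are connected, and the second is the first with one edge added;*
2. *$\delta\le|\rho_{ij}|\le1-\delta$ on every edge of both models;*
3. *one node has in-degree at most $C\log k$, and all others have in-degree at most $C$;*
4. *$\mathrm{KL}(P_1\|P_0)\le C\rho^2k^{-\alpha}$.*

*Consequently, every estimator of the skeleton or of the CPDAG errs with probability at least $2/5$ under one of the two models, provided*

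$$n\le c\,\frac{k^{\alpha}}{\rho^2}.$$

*Proof.* Fix integers $a\ge2$, $h\ge3$ and $L\ge3$, to be chosen at the end. Put

$$K=10a^2,\qquad \delta=\frac1{2000a^6}.$$

We build the models first and standardize them afterwards.

**Computing with noisy nodes.** The graph has special nodes $W_0,\dots,W_L$, called *anchors*, which are created in this order. A *signal* is a linear combination of anchors that already exist. A *reading* of a signal $Z$ is a node equal to $Z+e$. Its error $e\sim\mathcal N(0,1)$ is a linear combination of the noise terms of the nodes built for that reading.

Every reading is built from new nodes each time it is needed. Its error is thus independent of the existing anchors and of the errors of separately built readings. We use three operations, in each of which $\epsilon$ is the noise term of the new node.

- *Tap.* The node $W_t+\epsilon$, with $\operatorname{Var}\epsilon=1$, is a reading of $W_t$.
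- *Halving.* If $R$ is a reading of $Z$, then $R/2+\epsilon$, with $\operatorname{Var}\epsilon=3/4$, is a reading of $Z/2$.
- *Gate.* Let $\sum_qc_q^2\le4a^2$, and let $R_{q1},\dots,R_{qK}$ be separate readings of $Z_q$ for each $q$. Then the node
$$\sum_q\frac{c_q}{K}\sum_{i=1}^KR_{qi}+\epsilon,\qquad \operatorname{Var}\epsilon=1-\frac1K\sum_qc_q^2\ge\frac35,$$
is a reading of $\sum_qc_qZ_q$.

A stage-$0$ reading for $W_t$ is a tap followed by $h$ halvings. A stage-$j$ reading is a gate with the single coefficient $2$, applied to $K$ stage-$(j-1)$ readings. It reads $2^{j-h}W_t$. We call a stage-$h$ reading a *remote reading* of $W_t$. It uses at most $(h+2)K^h\le K^{2h}$ nodes.

**The anchors.** Let $W_0\sim\mathcal N(0,9a^2)$ be a source, and set $\eta_{-1}=\eta_0=0$. For $t=1,\dots,L$, let $W_t$ be a gate that reads

$$(-1)^tW_0-(a+1)\eta_{t-1}+a\eta_{t-2}. \tag{3.1}$$

Denote its error by $\xi_t$, and define the new signal

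$$\eta_t=W_t+(a+1)\eta_{t-1}-a\eta_{t-2}. \tag{3.2}$$

The inputs of these gates are built recursively. An anchor is always read remotely, a signal $\eta_t$ is read by a gate following (3.2), and zero signals are omitted. The gates are allowed because $1+(a+1)^2+a^2\le4a^2$.

The errors $\xi_1,\dots,\xi_L$ involve disjoint sets of noise terms. They are therefore i.i.d. $\mathcal N(0,1)$ and independent of $W_0$. By (3.1) and (3.2), for $t\geq 1$,

$$\eta_t=(-1)^tW_0+\xi_t,\qquad W_t=\eta_t-(a+1)\eta_{t-1}+a\eta_{t-2}.$$

The polynomial $1-(a+1)z+az^2$ vanishes at $z=1$ and at $z=1/a$. Hence two different sums telescope:

$$\sum_{t=2}^LW_t=\eta_L-a\eta_{L-1}-\eta_1,\qquad \sum_{t=1}^La^{1-t}W_t=a^{1-L}(\eta_L-\eta_{L-1}). \tag{3.3}$$

The first has unit coefficients and bounded variance. The second has coefficient one on $W_1$ and exponentially small variance.

**The two models.** Let $\mu=80a^2\rho/\sqrt{9a^2+1}$, so that $\mu\le27a\rho\le1$. For $\theta\in\{0,1\}$, define

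$$Z^{(\theta)}=\sum_{t=2}^LW_t+\theta\mu\sum_{t=1}^La^{1-t}W_t .$$

In model $\theta$, add the node $Y=Z^{(\theta)}+\epsilon_Y$, with noise variance $v_\theta=1600a^4-\operatorname{Var}Z^{(\theta)}$. We check below that $v_\theta>0$. The nodes $W_2,\dots,W_L$ are parents of $Y$ in both models, and $W_1$ is a parent only when $\theta=1$.

Each node has the same variance in the two models, so one rescaling standardizes both. After rescaling, we bring the number of nodes up to $p$ by appending a directed path out of $Y$ with coefficients $1/2$ and noise variances $3/4$. This defines $P_0$ and $P_1$, and claim 1 holds.

**Size, degrees and girth.** Let $N_t$ be the number of nodes used by a reading of $\eta_t$, with $N_{-1}=N_0=0$. Then $N_t\le1+K(K^{2h}+N_{t-1}+N_{t-2})$, so $N_t\le K^{2h}(4K)^t$ by induction. The same bound applies to the nodes built for $W_t$. Before the path is appended, the number of nodes is thus at most

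$$N=2K^{2h}(4K)^L.$$

All in-degrees are at most $3K$, except that of $Y$, which is at most $L$.

Every cycle in a DAG has a node at which both cycle edges point outward. In our graphs only anchors have more than one child. So deleting the edges that leave anchors produces a forest. Each of these edges ends at a tap or at $Y$, and there are at most $N$ of them.

Moreover, of two edges leaving the same anchor, at least one ends at a tap. That tap and the $h$ halving nodes after it all have degree two. Every cycle therefore has length at least $h+2$.

**Coefficients, correlations and noise variances.** Call a signal *regular* if it has the form $\lambda W_0+\zeta$, where $1\le|\lambda|\le3a$ and $\zeta$ is a combination of the $\xi_t$ with $\operatorname{Var}\zeta\le4a^2$. The following signals are regular.

- The signals $W_0$ and $\eta_t$ for $t\geq 1$, for which $|\lambda|=1$.
- The signals $W_t$ and (3.1). For these, $|\lambda|$ equals $1$, $a+2$ or $2a+2$, according as $t=1$, $t=2$ or $t\ge3$.
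- The signal $Z^{(\theta)}$. By (3.3) it equals $(1+x)\eta_L-(a+x)\eta_{L-1}-\eta_1$ with $x=\theta\mu a^{1-L}\le1/4$, so $a\le|\lambda|\le a+5/2$.

A regular signal has variance between $9a^2$ and $81a^4+4a^2$. Any two regular signals have absolute covariance at least $9a^2-4a^2=5a^2$. In particular, $1500a^4\le v_\theta\le1600a^4$.

Consider the nodes that precede $Y$, before rescaling. They have standard deviations in $[1,10a^2]$ and noise variances at least $1/2$. Their coefficients have absolute value at least $1/K$.

Their covariance with each parent also has absolute value at least $1/K$. This is immediate for taps and halvings. For a gate reading $Z$ and a parent reading $Z_q$, the covariance is $\operatorname{Cov}(Z,Z_q)+c_q/K$. Inside a remote reading, both terms are positive. In the gates (3.1) and (3.2), both signals are regular, so the absolute value is at least $5a^2-1$.

After rescaling, these nodes and their incoming edges therefore satisfy

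$$\omega_{jj}\ge\frac1{200a^4},\qquad|\beta_{ij}|\ge\frac1{100a^4},\qquad\frac1{1000a^6}\le|\rho_{ij}|\le\sqrt{1-\omega_{jj}}\le1-\frac1{400a^4}.$$

For the upper bound on the coefficients, there are three cases.

- At a tap or a halving, $\beta_{ij}=\rho_{ij}$.
- At a gate inside a remote reading, the parent has the smaller variance, so $|\beta_{ij}|\le2/K$.
- At a gate (3.1) or (3.2), $|\beta_{ij}|\le\frac{a+1}{K}\cdot\frac{10a^2}{3a}\le\frac12$.

The node $Y$ has standard deviation $40a^2$ before rescaling. After rescaling, its noise variance is at least $15/16$. Its coefficients on $W_2,\dots,W_L$ lie in $[3/(40a),1/2]$, and its coefficient on $W_1$ is $2\theta\rho$. Its absolute correlation with each of $W_1,\dots,W_L$ lies between $5a^2/(400a^4)$ and $1/4$. Thus claim 2 and condition 3 of Definition 1 hold, with strict inequalities.

**The divergence.** The models differ only in the conditional law of $Y$ given the earlier nodes. By (3.3),

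$$\Delta^2:=\operatorname{Var}(Z^{(1)}-Z^{(0)})=\mu^2a^{2-2L}(36a^2+2).$$

Also $|v_1-v_0|=|\operatorname{Cov}(Z^{(1)}-Z^{(0)},Z^{(1)}+Z^{(0)})|\le20a^2\Delta$. Using $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, we obtain

$$\mathrm{KL}(P_1\|P_0)=\frac{\Delta^2}{2v_0}+\frac12\Big(\frac{v_1}{v_0}-1-\log\frac{v_1}{v_0}\Big)\le\Delta^2\le C(a)\,\rho^2a^{-2L}. \tag{3.4}$$

**Choice of the parameters.** Let $\gamma=(1-\alpha)/2$. Since $4K=40a^2$, we can fix $a$, depending only on $\alpha$, such that $a^2\ge(4K)^{1-\gamma}$. Let

$$h=\Big\lfloor\frac{\gamma\log k}{2\log K}\Big\rfloor,$$

and let $L$ be the largest integer with $2(4K)^L\le k^{1-\gamma}$. For $k\ge k_0$, both $h$ and $L$ are at least three.

Now $N\le k\le p$, the girth is at least $\max(5,c\log k)$, and $L\le\log k$. So both models belong to the class, and claim 3 holds. Furthermore,

$$a^{2L}\ge\Big(\frac{k^{1-\gamma}}{8K}\Big)^{1-\gamma}\ge\frac{k^\alpha}{8K},$$

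which together with (3.4) proves claim 4.

If $c$ is small enough, then $n\,\mathrm{KL}(P_1\|P_0)\le2/25$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/5$. The two skeletons differ, so the two error probabilities of any estimator sum to at least $4/5$. ∎

*Remark 1.* The bound holds even if the estimator is given the causal order and all edges but one. Assuming faithfulness does not help either. The numerical constraints hold strictly, faithful parameters are dense (Spirtes et al., 2000), and the divergence is continuous in the parameters.

*Remark 2.* Take $\rho=\delta$. For $k=p$, the graphs have girth of order $\log p$ and require order $p^\alpha$ observations, whereas polytrees with the same constants require $O(\log p)$. For any $\gamma>0$, choosing $\alpha>1/(1+\gamma)$ shows that $(\log p)^{1+\gamma}$ extra edges already rule out the $O(\log p)$ rate. By Theorem 3.3, the girth in Theorem 3.4 is optimal up to a constant factor.

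## 4 Sink Removal Adapted to Near-Polytree Models

We now show that the exponent of $k$ in Theorem 3.4 cannot exceed one. The estimator removes one sink at a time. Recursive removal is used by Ghoshal and Honorio (2018) under conditions on the noise variances, and by Mokhtarian et al. (2022) under faithfulness. The link between the inverse covariance matrix and the moral graph is discussed by Loh and Bühlmann (2014), and our treatment of subset selection is in the style of Wainwright (2009). The work here lies in losing only one factor of $k$, although the degrees may be of order $p$.

### 4.1 Families and Markov Blankets

Fix a model in $\mathcal C(k,5,\rho,\delta)$. The *family* of $j$ is $F_j=\{j\}\cup Pa(j)$. Put $u_j=\omega_{jj}^{-1/2}(e_j-\sum_i\beta_{ij}e_i)$, where the $e_i$ are the coordinate vectors. Then

$$\Theta:=\Sigma^{-1}=\sum_ju_ju_j^\top,\qquad u_j^\top\Sigma u_l=\mathbb 1\{j=l\}.$$

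The vector $u_j$ has support $F_j$. Its entries there have absolute values in $[\rho,\delta^{-1/2}]$, and $u_j(j)\ge1$.

Two families cannot share two nodes, since this would create a triangle or a four-cycle. So for $i\ne l$, we have $\Theta_{il}=u_j(i)u_j(l)$ if some $F_j$ contains both nodes, and $\Theta_{il}=0$ otherwise. Nonzero off-diagonal entries thus have absolute value at least $\rho^2$, and at least $\rho$ on edges.

Let $M[s]$ be the union of the families that contain $s$, and let $M(s)=M[s]\setminus\{s\}$ be the Markov blanket of $s$. A set of nodes is *ancestral* if it contains the parents of all its members. The marginal law on an ancestral set again satisfies Definition 1.

**Lemma 4.1.**

1. *For every set $Q$ of nodes, $\sum_{j\in Q}|F_j|\le4|Q|\rho^{-2}+2k$.*
2. *For every $j$, $\|u_j\|_2^2\le2(k+1)/\delta$.*
3. *If every sink has at least two parents, then some node has between $1$ and $2k+1$ children, all of which are sinks.*

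*Proof.* If the edge $i\to j$ lies on no cycle, then $X_i$ is independent of the other parents of $j$. Since $\operatorname{Var}X_j=1$, the squared coefficients of such edges into $j$ sum to at most one. There are thus at most $\rho^{-2}$ of them.

The edges that lie on cycles form a subgraph of minimum degree at least two. Let $d_j$ be the number of them that enter $j$. By (2.1), $d_j\le2k$ and $\sum_j(d_j-2)_+\le2k$. Claims 1 and 2 follow from $|F_j|\le3+\rho^{-2}+(d_j-2)_+$ and $\|u_j\|_2^2\le(2+d_j)/\delta$.

For claim 3, we may assume that every parent of a sink has at least two children, since otherwise we are done. Consider the subgraph induced by the parents of sinks and all their descendants. In it, sinks have at least two parents, parents of sinks have at least two children, and every other node has a parent and a child. Its maximum degree is therefore at most $2k$. The last non-sink in a topological order belongs to this subgraph, and all its children are sinks. ∎

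The next lemma limits the collinearity that was exploited in Theorem 3.4.

**Lemma 4.2.** *Let $Q$ be a set of nodes such that the edges entering $Q$ form a connected graph on $T=\bigcup_{j\in Q}F_j$. Let $B\subseteq T$ consist of $\ell\ge1$ nodes, each lying in at most two of the families $F_j$ with $j\in Q$. If $w$ has at most $2\ell$ nonzero entries outside $T$, then*

$$w^\top\Sigma w\ge\frac{\delta\,\|w_B\|_1^2}{12(k+1)\ell}.$$

*Proof.* Let $A=\operatorname{supp}(w)\setminus T$, and let $R$ be the smallest ancestral set containing $T\cup A$. Mark all edges entering $Q$. For each node of $R\setminus(T\cup A)$, also mark one edge to a child in $R$.

The marked graph on $R$ has at most $|A|+1$ components, and hence at least $|R|-|A|-1$ edges. So at most $|A|+k\le2\ell+k$ edges within $R$ are unmarked. Each node of $B$ has at most two marked outgoing edges. Writing $\ell_j=|F_j\cap B|$, we conclude that

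$$\sum_{j\in R}\ell_j\le\ell+2\ell+(2\ell+k)=5\ell+k.$$

Let $z$ equal $\operatorname{sign}(w)$ on $B$ and zero elsewhere. Since $(\Sigma_{RR})^{-1}=\sum_{j\in R}u_ju_j^\top$, the Cauchy–Schwarz inequality gives

$$\|w_B\|_1^2\le (w^\top\Sigma w)\sum_{j\in R}(u_j^\top z)^2.$$

If $\ell>k$, use $(u_j^\top z)^2\le\ell_j\|u_j\|_2^2$ and Lemma 4.1 to bound the sum by $12(k+1)\ell/\delta$.

If $\ell\le k$, use $(u_j^\top z)^2\le\ell_j^2/\delta$. Each pair of nodes lies in at most one family, so $\sum_j\ell_j(\ell_j-1)\le\ell(\ell-1)$. The sum is then at most $(\ell^2+4\ell+k)/\delta\le4(k+1)\ell/\delta$. ∎

A sink can be recognized through any single member of its blanket. Define

$$D(s,x,y)=\Theta_{xy}-\Theta_{xs}\Theta_{sy}/\Theta_{ss}.$$

**Lemma 4.3.** *Let $|M(s)|\ge2$ and $x\in M(s)$. If $s$ is a sink, then $D(s,x,y)=0$ for all $y\in M(s)\setminus\{x\}$. Otherwise, $|D(s,x,y)|\ge\rho^2/\Theta_{ss}$ for some such $y$.*

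*Proof.* If $s$ is a sink, all four entries of $\Theta$ in $D$ come from $u_su_s^\top$, so $D=0$. Otherwise, let $F_j$ be the family containing $s$ and $x$.

If $j\ne s$ and $|F_j|\ge3$, choose $y\in F_j\setminus\{s,x\}$. Then

$$D(s,x,y)=u_j(x)u_j(y)\,\frac{\Theta_{ss}-u_j(s)^2}{\Theta_{ss}},$$

and $\Theta_{ss}-u_j(s)^2\ge u_s(s)^2\ge1$.

If $j=s$, let $y$ be a child of $s$. If $j\neq s$ and $F_j=\{s,x\}$, let $y$ be another neighbor of $s$, which exists because $|M(s)|\ge2$. In both cases, $x-s-y$ is a path on which $s$ is not a collider. A family containing $x$ and $y$ would close a triangle or a four-cycle. Hence $\Theta_{xy}=0$, while $|\Theta_{xs}\Theta_{sy}|\ge\rho^2$. ∎

### 4.2 CPDAG Recovery

Put $\kappa=8(k+1)/\delta$ and $m=\lceil10\kappa\rho^{-4}\rceil$. For a large absolute constant $C$, assume

$$n\ge\frac{C}{\delta^5}\cdot\frac{(k+1)\log p}{\rho^4}. \tag{4.1}$$

Split the sample into two halves of size $n'=\lfloor n/2\rfloor$, with second-moment matrices $\widehat\Sigma^{(1)}$ and $\widehat\Sigma^{(2)}$. The singular values of an $n'\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). By a union bound over supports, with probability at least $1-p^{-4}$ both halves satisfy

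$$\tfrac12w^\top\Sigma w\le w^\top\widehat\Sigma^{(\cdot)}w\le2w^\top\Sigma w\quad\text{whenever }|\operatorname{supp}(w)|\le3m. \tag{4.2}$$

The first half decides which regressions are run. For $x\in T\subseteq V$, define

$$\hat v(x,T)=\min\{w^\top\widehat\Sigma^{(1)}w:\ w_x=1,\ \operatorname{supp}(w)\subseteq T,\ |\operatorname{supp}(w)|\le2m+1\}.$$

Let $S$ be the set of nodes not yet removed. From now on, families, blankets, sinks and $\Theta$ refer to the model on $S$. Call $s$ *light* if $\hat v(s,S)\ge\delta/2$. Under (4.2) we have $\hat v(s,S)\ge1/(2\Theta_{ss})$, so every sink is light.

**Definition 2.** Let $I$ be a set of light nodes, let $x\in S\setminus I$, and put $U=\bigcup_{i\in I}M(i)\setminus\{x\}$. The pair $(x,I)$ is *admissible* if:

1. $x\in M(i)$ for all $i\in I$, the sets $M[i]\setminus\{x\}$ for $i\in I$ are disjoint, and $|U|\le m$;
2. $\hat v(x,S)\ge2/\kappa$ and $\hat v(x,S\setminus I)\ge\delta/2$.

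In particular, $(x,\varnothing)$ is admissible exactly when $x$ is light.

The *regression for $(x,I)$* uses the second half. Let $\mathrm{RSS}(P)$ be the residual sum of squares of $X_x$ on $X_{U\cup P}$, and let $C_1$ be a large absolute constant. Choose $\widehat J$ to minimize

$$\mathrm{RSS}(P)+4C_1|P|\log p\quad\text{over }P\subseteq S\setminus(I\cup U\cup\{x\}),\ |P|\le m. \tag{4.3}$$

Let $\hat b$ be the least squares coefficients of $X_x$ on $X_{U\cup\widehat J}$.

**Algorithm 2.** Start with $S=V$, and repeat the following steps until $S$ is empty. Make all choices by a fixed ordering, and report failure if no node is selected.

1. For every light $s$, let $\widehat M(s)$ be the set $\widehat J$ from the regression for $(s,\varnothing)$. Use these sets as the blankets in Definition 2.
2. If some light $s$ has $|\widehat M(s)|\le1$, select it.
3. Otherwise, for each pair $(s,x)$, choose one admissible $(x,I)$ with $s\in I$, if there is one, and run its regression. Select an $s$ for which some $x$ gives $|\hat b_y|<\delta^2\rho^2/32$ for all $y\in\widehat M(s)\setminus\{x\}$.
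4. Record $\widehat M(s)$ as the parent set of the selected node $s$, and delete $s$ from $S$.

The output is the CPDAG of the recorded DAG.

**Lemma 4.4.** *Assume (4.1), and suppose $X_S$ follows a model satisfying Definition 1 with $g=5$. Fix a first half satisfying (4.2) and an admissible pair $(x,I)$. Let $b$ and $\sigma^2$ be the population coefficients and residual variance of $X_x$ on $X_{S\setminus(I\cup\{x\})}$, and put $J=M(x)\setminus(U\cup I)$.*

1. *We have $\sigma^2\ge\delta/4$. Also, $b_y=-\sigma^2D(s,x,y)$ for $s\in I$ and $y\in M(s)\setminus\{x\}$.*
2. *Outside an event of probability $p^{-10}$, if the second half satisfies (4.2), then $\widehat J=J$ and $|\hat b_y-b_y|<\delta^2\rho^2/32$ for all $y\in U$.*

*Proof.* We first show that $|M[x]|\le m$. Suppose $x$ lies in more than $\kappa/\rho^2$ families. Choose $\lfloor\kappa/\rho^2\rfloor+1$ of them, and let $w=\sum_ju_j(x)u_j$, summed over the chosen families. Then

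$$w_x=w^\top\Sigma w=\sum_ju_j(x)^2>\kappa.$$

By Lemma 4.1, $w$ has at most $8\kappa\rho^{-4}+2k\le m$ nonzero entries. The vector $w/w_x$ now gives $\hat v(x,S)<2/\kappa$, contrary to admissibility. So $x$ lies in at most $\kappa/\rho^2$ families, and Lemma 4.1 gives $|M[x]|\le m$.

By the disjointness condition, $\Theta_{II}$ is diagonal. The Schur complement formula gives

$$b_z=-\sigma^2\Big(\Theta_{xz}-\sum_{i\in I}\frac{\Theta_{xi}\Theta_{iz}}{\Theta_{ii}}\Big).$$

For $z\in M(s)\setminus\{x\}$ with $s\in I$, only the term $i=s$ of the sum is nonzero. For $z\notin U$, the sum vanishes. Thus $b$ is supported on $U\cup J$, a set of size at most $2m$. It follows that $\delta/2\le\hat v(x,S\setminus I)\le2\sigma^2$. This proves claim 1, and also shows that $|b_z|\ge\delta\rho^2/4$ on $J$.

We will apply Lemma 4.2 with $Q$ indexing the families that meet $I\cup\{x\}$. Their union contains $U\cup J$. It is connected, because every $i\in I$ shares a family with $x$. A node of $U\cup J$ lies in at most one family containing $x$ and at most one family meeting $I$. So any nonempty subset of $U\cup J$ can serve as $B$.

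Let $\mathbf X$ be the second-half data matrix on $S\setminus(I\cup\{x\})$. The response is $\mathbf Xb+\mathbf e$, where $\mathbf e\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$ and $\sigma^2\le1$. Let $\Pi_P$ be the projection onto the columns $U\cup P$. For a candidate $P\ne J$, put

$$\ell=|J\setminus P|,\qquad q=|P\setminus J|,\qquad \mathbf r=(\mathbf I-\Pi_P)\mathbf Xb.$$

Expanding the squares gives

$$\mathrm{RSS}(P)-\mathrm{RSS}(J)\ge\frac12\|\mathbf r\|^2-2\Big(\frac{\mathbf r^\top\mathbf e}{\|\mathbf r\|}\Big)^2-\|(\Pi_{P\cup J}-\Pi_J)\mathbf e\|^2,$$

where the middle term is zero if $\mathbf r=0$. Given $\mathbf X$, the last two squares are stochastically dominated by $\chi^2_1$ and $\chi^2_q$. At most $p^t$ candidates have $\ell+q=t$. So, with probability at least $1-p^{-11}$, the two subtracted terms total at most $C_1(\ell+q)\log p$ for every candidate.

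The objective (4.3) at $P$ then exceeds its value at $J$ by at least

$$\tfrac12\|\mathbf r\|^2+C_1(3q-5\ell)\log p. \tag{4.4}$$

This is positive if $q>2\ell$. If $q\le2\ell$, then $\ell\geq1$. In that case $\mathbf r=\mathbf Xw$ for a vector $w$ that is supported on $U\cup J\cup P$ and agrees with $b$ on $J\setminus P$. By (4.2) and Lemma 4.2 with $B=J\setminus P$,

$$\|\mathbf r\|^2\ge\frac{n'}2\cdot\frac{\delta^3\rho^4\ell}{192(k+1)}.$$

Under (4.1), this again makes (4.4) positive. Hence $\widehat J=J$.

Finally, fix $y\in U$, and let $\mathbf r_y$ be the residual of column $y$ on the other columns of $U\cup J$. Then $\hat b_y-b_y=\mathbf r_y^\top\mathbf e/\|\mathbf r_y\|^2$. By (4.2) and Lemma 4.2 with $B=\{y\}$,

$$\|\mathbf r_y\|^2\ge \frac{n'\delta}{24(k+1)}.$$

With probability at least $1-p^{-11}$, we have $|\mathbf r_y^\top\mathbf e|/\|\mathbf r_y\|\le6\sqrt{\log p}$ for all $y\in U$. The error bound now follows from (4.1). ∎

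**Theorem 4.5.** *For every model in $\mathcal C(k,5,\rho,\delta)$, under the sample size condition (4.1), Algorithm 2 recovers the CPDAG with probability at least $1-p^{-3}$.*

*Proof.* Fix a first half satisfying (4.2). Consider the *ideal run*, in which each regression returns the population quantities $J$ and $b$. We show that it maintains the following invariant. There is a model in the class, with covariance $\Sigma$ and a DAG $G^*$ Markov equivalent to $G$, such that $S$ is ancestral in $G^*$ and each deleted node has its recorded parents.

Step 1 returns the true blankets of the light nodes. By claim 1 of Lemma 4.4 with $I=\varnothing$, these nodes satisfy $\Theta_{ss}\le4/\delta$.

Suppose step 2 selects $s$. If $s$ is a sink of the model on $S$, the invariant is preserved. Otherwise $M(s)=\{x\}$ and $s\to x$, where $s$ has no parent and $x$ has no other parent. Reverse this edge, keep its coefficient, and exchange the noise variances of $s$ and $x$. The graph remains acyclic. The distribution, the skeleton, the v-structures and the bounds in Definition 1 are unchanged. Now $s$ is a sink of the model on $S$, so the invariant is again preserved.

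Suppose step 2 selects nothing. Sinks are light, so every sink has at least two parents. Take $x$ from claim 3 of Lemma 4.1, and let $I$ be its set of children. Then $(x,I)$ is admissible, for the following reasons.

- The sets $M[i]=F_i$ for $i\in I$ meet only in $x$, and $|U|\le m$ by Lemma 4.1.
- We have $\Theta_{xx}\le(2k+2)/\delta=\kappa/4$, so $\hat v(x,S)\ge2/\kappa$.
- The node $x$ is a sink of the ancestral set $S\setminus I$, so $\hat v(x,S\setminus I)\ge\delta/2$.

Hence step 3 tests at least one sink. By Lemmas 4.3 and 4.4, all tested coefficients are zero when $s$ is a sink. When $s$ is not a sink, one of them has absolute value at least $\delta^2\rho^2/16$. So a sink is selected, and the invariant is preserved. The ideal run therefore returns the true CPDAG.

The ideal run depends only on the first half, and it performs at most $2p^3$ regressions. If claim 2 of Lemma 4.4 holds for all of them, the actual run makes the same decisions. The total failure probability is at most $p^{-4}+2p^{-7}\le p^{-3}$. ∎

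We can now compare the necessary and sufficient conditions. Let $n^*$ be the smallest sample size at which some estimator recovers the CPDAG with probability at least $2/3$ throughout $\mathcal C(k,5,\rho,\delta)$.

**Corollary 4.6.** *For every $\alpha\in(0,1)$ there are positive constants $\delta,c,C,k_0$ such that, for $k_0\le k\le p$ and $0<\rho\le\delta$,*

$$c\Big(\frac{k^\alpha}{\rho^2}+\frac{\log p}{\rho^4}\Big)\le n^*\le C\,\frac{k\log p}{\rho^4}.$$

*Proof.* The upper bound is Theorem 4.5, and the first term of the lower bound is Theorem 3.4. For the second term, we use the CPDAG ensemble in the proof of Theorem 3.7 of Lou et al. (2021). It consists of stars with one v-structure and all coefficients equal to $\rho<1/2$. They show that, for $p\ge10$, every estimator has worst-case error at least $1/2$ on this ensemble when $n<(\log\binom{p-1}2-2)/(5\rho^4)$. These models have noise variances at least $1/2$, so they belong to our class. ∎

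## 5 Discussions

This paper examined whether the sample size guarantees for linear polytree models extend to polytrees with $k$ extra edges. For fixed parameter bounds, they do when all cycles are longer than $C\log k$. When cycles of length $c\log k$ are allowed, no method can achieve them: the required sample size can grow almost linearly in $k$. It never grows faster than $k\log p$ as long as the girth is at least five. An assumption that controls long paths, such as those made in the literature on locally tree-like models, therefore cannot simply be replaced by bounds on individual edges and noise variances.

Several questions remain. The constant $\delta$ in Theorem 3.4 tends to zero as $\alpha\to1$, and we do not know the exact exponent of $k$ for a fixed $\delta$. The two sides of Corollary 4.6 also differ in their joint dependence on $k$ and $\rho$, and we expect the additive form of the lower bound to be closer to the truth. Algorithm 2 searches over subsets, and we have not shown that its sample size can be attained in polynomial time. Finally, our lower bound concerns exact recovery. It leaves room for guarantees that allow a small fraction of wrong edges.
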